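# Choosing Among K Arms Is Worth log K Samples: An Exact Equivalence Between Multi-Task Contextual Bandits and Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task bandit algorithms are often analyzed as if the selected features were i.i.d. Gaussian, although selection destroys this distribution. We prove that bandit data and i.i.d. regression data can be converted into each other exactly and in polynomial time.

Our main theorem states that every distribution $\nu$ on $\mathbb R^d$ is the law of a unit-norm linear combination of an expected $O(1+\mathrm{KL}(\nu\|N(0,I)))$ i.i.d. Gaussian vectors. Consequently, each round of any policy with $K$ Gaussian arms can be generated from $O(\log K)$ regression samples. This rate is optimal and does not depend on the dimension, the noise level, or the relation among the tasks. Earlier simulations cost $K$ or at least $d$ samples per round. Conversely, one reflection turns $b$ greedy rounds into $b-1$ exactly i.i.d. samples. Algorithms and lower bounds, including computational ones, therefore pass between the two problems.

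## 1 Introduction

In multi-task representation learning for contextual bandits, $T$ linear bandits of dimension $d$ are played for $N$ rounds, and their parameters share an $r$-dimensional subspace. Sharing matters most when $N\ll d$, since no task can then be learned alone.

Lin, Moothedath and Vaswani (2024) proposed to act greedily and pass the data to a fast low-rank regression algorithm, AltGDmin. Their analysis assumes that the selected features are i.i.d. standard Gaussian. Greedy selection violates this assumption, because it shifts the features toward the current estimate. They ask how to remove the assumption, and they suggest upper confidence bounds as a further direction.

Both questions are part of a larger one. *Is a bandit with Gaussian arms the same problem as regression with a Gaussian design, in samples and in running time?* If so, every fast estimator gives a fast bandit algorithm, and no exploration strategy can do much better than the best such algorithm.

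The obstacle is that a policy may select arms by any rule. To reproduce its data from regression samples, we need the reward of a feature that it would select. Waiting for such a feature takes $K$ samples. Expressing a given feature through the samples takes at least $d$. We instead construct the feature inside the span of $O(\log K)$ samples, with exactly the right distribution. Linearity then supplies its reward.

## 2 Problem Setting

**Notations.** We write $\gamma=N(0,I_d)$, and $\Phi$ for the standard normal distribution function. Let $e_K\asymp\sqrt{\log K}$ be the expected maximum of $K\ge2$ independent standard normals. The symbol $C$ denotes an absolute constant that may change between occurrences. Running times count real arithmetic operations and standard random draws.

### 2.1 Problem Formulation

Task $t\in[T]$ has an unknown parameter $\theta_t\in\mathbb R^d$. In each round the tasks are served in order. Task $t$ is offered features $\phi_1,\dots,\phi_K$. The policy selects one of them, $x$, using the entire past, and observes $\langle x,\theta_t\rangle+\eta$.

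The *transcript* records all features, choices and rewards. The regret $\mathcal R_N$ is the expected sum of $\max_a\langle\phi_a,\theta_t\rangle-\langle x,\theta_t\rangle$ over all tasks and the first $N$ rounds.

In the *regression problem*, task $t$ instead has a stream of i.i.d. samples $(g,\langle g,\theta_t\rangle+\eta)$ with $g\sim\gamma$. The streams are independent.

### 2.2 Preliminaries

**Assumption 2.1 (Gaussian arms and noise).** At each step, $\phi_a\sim N(\mu_a,I_d)$ independently over $a$, with $\|\mu_a\|\le R$. The means are produced by a given rule, which may depend on the past. In both problems the noise is i.i.d. $N(0,\sigma^2)$, where $\sigma\ge0$ may be unknown. The arms are *centered* if $R=0$.

This assumption concerns the offered features, not the selected ones. We assume nothing about $\Theta=[\theta_1\cdots\theta_T]$, so the results cover low rank, sparsity and any other shared structure.

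An *estimator family* maps $j$ regression samples per task to unit vectors $\widehat u_{t,j}$, for each $j$. Define

$$\mathcal L_N=e_K\sum_{j=1}^N\sum_{t=1}^T\mathbb E\big[\|\theta_t\|-\langle\widehat u_{t,j},\theta_t\rangle\big],\qquad \Delta=e_K\sum_{t=1}^T\|\theta_t\|.$$

For centered arms, $\mathcal L_N$ is the regret of acting greedily along these vectors, and $\Delta$ is the regret of one round of random play. Normalizing an ordinary estimate $\widehat\theta_t$ makes the bracket at most $2\|\widehat\theta_t-\theta_t\|$.

### 2.3 Contributions

We prove that a distribution can be built from a number of Gaussian samples that is linear in its divergence from $\gamma$ (Theorem 5.1). This yields a polynomial-time simulation of every policy at the optimal sample rate (Theorem 5.2). We also turn greedy data into exactly i.i.d. data, which removes the assumption of Lin et al. (Theorem 5.3). Together these results make regret minimization and regression equivalent up to a tight factor $\log K$ (Theorem 5.4). As an application, we reduce sparse PCA to multi-task bandits with polynomially many arms (Theorem 5.5).

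## 3 Related Work

**Multi-task regression.** Fast algorithms for learning a shared linear representation include those of Collins et al. (2021), Nayer and Vaswani (2023), and Ding et al. (2026). Their analyses concern non-adaptive data.

**Multi-task bandits.** For Gaussian arms, Yang et al. (2021) obtained regret $\widetilde O(T\sqrt{rN}+\sqrt{drNT})$ when $N\ge d^2$, using a nonconvex oracle. Cella et al. (2023) analyzed a greedy trace-norm policy, and Lin and Moothedath (2026) an optimistic one. Each analysis is specific to its estimator. Our reductions treat estimators and policies as black boxes.

**Greedy policies and simulation.** Kannan et al. (2018) and Sivakumar et al. (2020) bounded greedy regret under Gaussian perturbations. Singhvi et al. (2026) studied exact Bayes regret in high-dimensional Gaussian bandits.

Two earlier simulations are closest to ours. The replay method of Li et al. (2011) uses $K$ uniformly explored rounds per simulated round. Raghavan et al. (2023) introduced the idea of simulating an arbitrary policy from greedy data. They spend one batch on each simulated round, and the batch must span $\mathbb R^d$. With $K=d$ centered arms, both methods lose a factor of at least $d$, while ours loses $O(\log d)$.

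**Sampling.** Importance sampling generally needs about $e^{\mathrm{KL}}$ proposals (Chatterjee and Diaconis, 2018). Theorem 5.1 shows that allowing linear combinations removes the exponential. Our Lemma B.1 follows the use of hypercontractivity for random subspheres by Klartag and Regev (2011). Our auxiliary variables are variants of slice sampling (Neal, 2003).

## 4 The Proposed Algorithms

A *test* is a randomized procedure that accepts input $x$ with some probability $c(x)$. Its *target* is the law $c\gamma/p$, where $p=\int c\,d\gamma>0$. For example, a test may hide $x$ among $K-1$ other arms and ask whether the policy selects it.

Algorithm 1 produces a labelled sample from the target. It uses *stream* samples, which have labels, and *artificial* Gaussian vectors, which it draws itself. The constant $M_0$ is absolute and is fixed in Appendix B.

> **Algorithm 1: Synth$(c)$**
>
> 1. Run $c$ on up to $M_0$ stream samples. If one is accepted, return it with its label. Otherwise the call *splits* and continues.
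> 2. Run $c$ on artificial vectors until it accepts, using $W$ runs. Set $\ell=1+\lceil\log W\rceil$ and $m=400\ell$.
> 3. For $k=1,\dots,m$:
>    - Define a test $c_k$. On input $g$, it draws a uniform unit vector $q\in\mathbb R^m$ and artificial $g_{k+1},\dots,g_m$, and runs $c$ on $\sum_{i<k}q_ix_i+q_kg+\sum_{i>k}q_ig_i$.
>    - Draw artificial vectors until $c_k$ accepts one, $g^*$. Rerun $c_k$ on $g^*$ until it accepts again, using $\tau_k$ reruns.
>    - Define a test $c_k'$ that runs $c_k$ on its input $\tau_k+1$ times and accepts if exactly two runs accept.
>    - Set $(x_k,y_k)\leftarrow$ Synth$(c_k')$.
> 4. Draw uniform unit vectors $q\in\mathbb R^m$ until $c$ accepts $\sum_kq_kx_k$. Return $(\sum_kq_kx_k,\sum_kq_ky_k)$.

Write $L=\log(1/p)$. The idea is that hiding the output in a random $m$-dimensional span reduces the required divergence from $L$ to about $L^2/m$. When $m$ is a large multiple of $L$, the $m$ subproblems are in total easier than their parent, so the recursion dies out.

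Algorithm 2 goes in the other direction, for centered arms.

> **Algorithm 2: Reflected Greedy** (estimator family, epoch length $b\ge2$)
>
> Start with arbitrary unit vectors $u_t$. In each epoch, carry out steps 1–3 for every task, then step 4.
>
> 1. For $b$ rounds, select the arm maximizing $\langle\phi_a,u_t\rangle$. Stack the features in $X\in\mathbb R^{b\times d}$ and the rewards in $y$. Put $\xi=Xu_t$.
> 2. For $i<b$, with independent uniform signs, set
> $$\zeta_i=\pm\Phi^{-1}\Big(\tfrac12\big[1+\Phi(|\xi_i|)^K-\Phi(-|\xi_i|)^K\big]\Big).$$
> Choose $\zeta_b\ge0$ so that $\|\zeta\|=\|\xi\|$.
> 3. Let $O$ be the Householder reflection with $O\xi=\zeta$ (the identity if $\xi=\zeta$). Store the first $b-1$ rows of $(OX,Oy)$.
> 4. Pick $j$ uniformly among the $b-1$ newest sample indices. Apply the estimator to the first $j$ stored samples of every task, and set $u_t=\widehat u_{t,j}$.

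## 5 Analysis

We begin with the main theorem, proved in Appendix B.

**Theorem 5.1 (Gaussian synthesis).** *Let $g_1,g_2,\dots$ be i.i.d. with law $\gamma$.*

*(a) For every $\nu$ with $\mathrm{KL}(\nu\|\gamma)<\infty$, there is a randomized rule that reads $g_1,\dots,g_M$, stops, and outputs a unit vector $q\in\mathbb R^M$ such that*

$$\sum_{i=1}^Mq_ig_i\sim\nu,\qquad \mathbb EM\le C\big(1+\mathrm{KL}(\nu\|\gamma)\big).$$

*(b) For the target of a test, Algorithm 1 is such a rule with $\mathbb EM\le C\log(2/p)$. With probability at least $1-\delta$, it uses at most $(2/(p\delta))^C$ test runs and vector operations.*

*(c) For $\nu=N(\mu,I_d)$, every such rule has $\mathbb EM\ge1+2\,\mathrm{KL}(\nu\|\gamma)$.*

The rule never inspects the labels. The combined label $\sum_iq_iy_i$ therefore has noise exactly $N(0,\sigma^2)$, independent of the combined feature. This leads to the next two theorems, proved in Appendix C.

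**Theorem 5.2 (Regression simulates every policy).** *Under Assumption 2.1, put $H=R^2+\log K$. There is a simulator, knowing neither $\Theta$ nor $\sigma$, that reads the regression streams and outputs an $n$-round transcript of any given policy with exactly its true law. With probability at least $1-\delta$, it reads at most*

$$C\big(nH+\log^2(2T/\delta)\big)$$

*samples from every stream and uses at most $(e^HnT/\delta)^C$ vector operations and runs of the policy's selection step.*

The order $\log K$ is necessary. Always selecting the largest first coordinate gives $\Omega(\log K)$ times the Fisher information of a regression sample about that coordinate.

**Theorem 5.3 (Greedy data simulates regression).**

*(a) For centered arms, the samples stored by Algorithm 2 have exactly the law of the regression streams. Steps 2–3 take $O(bd)$ time per task.*

*(b) Suppose the means are known and chosen obliviously. Then greedy play along any fixed unit vector yields one exact regression sample after an expected $Ce^{CR^2}$ rounds.*

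By part (a), any guarantee proved for AltGDmin under i.i.d. Gaussian design holds unchanged on the stored samples. The same is true of any confidence set. Theorems 5.2 and 5.3 also show that greedy logs suffice to replay any other policy exactly.

We next compare regret and estimation. The remaining proofs are in Appendix D.

**Theorem 5.4 (Regret equivalence).** *Let the arms be centered. The following bounds hold simultaneously for all $\Theta$ and $\sigma$.*

*(a) For every estimator family, Algorithm 2 satisfies*

$$\mathcal R_N\le\frac b{b-1}\,\mathcal L_N+2b\Delta.$$

*(b) For every policy there is an estimator family such that, with $Y=\lceil C\log K\rceil$,*

$$\mathcal L_N\le Y\,\mathcal R_{\lfloor N/Y\rfloor}+C\big(\log K+\log^2(2NT)\big)\Delta.$$

*Both reductions preserve running time polynomial in $d,K,N,T$.*

*(c) The order of $Y$ cannot be improved.*

Thus every efficient policy, including an optimistic one, is matched by Algorithm 2 with some efficient estimator. The loss is a factor $O(\log K)$ plus the cost of polylogarithmically many rounds. For regret bounds proportional to $\sqrt N$, the factor is $O(\sqrt{\log K})$.

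**Computational lower bounds.** Let $v$ be a random unit vector. Given independent $Y_1,\dots,Y_T$, the *spiked detection problem* asks whether their common law is $N(0,I)$ or $N(0,I+\vartheta vv^\top)$. For a uniformly random $s$-sparse $v$, this is sparse PCA.

**Theorem 5.5.** *Let the arms be centered and $\sigma=1$. Let $T\to\infty$ with $K,N,T\le\mathrm{poly}(d)$, and put $n=\lceil C(N\log K+\log^2(2NT))\rceil$. Suppose $\vartheta\ge1$ and $T\vartheta^2/n\to0$. Draw the rank-one instance*

$$\theta_t=\sqrt{\vartheta/(2n)}\;w_tv,\qquad w_t\overset{\mathrm{iid}}\sim N(0,1).$$

*If a polynomial-time policy earns a constant fraction of the optimal expected reward in $N$ rounds, then spiked detection has a polynomial-time test with vanishing level and power bounded away from zero.*

Sparse PCA is conjectured to be hard when $s$ is polynomially below $\sqrt d$ and $\vartheta$ is polynomially below $s/\sqrt T$; see Berthet and Rigollet (2013) for this threshold. Take $K=d$, $s=T=d^{1/4}$, $N=d^{0.6}$ and $\vartheta=d^{0.1}$. Under the conjecture, no efficient policy earns a constant fraction of the optimal reward, although $\vartheta$ is far above the statistical threshold for sparse PCA. A simulation losing a factor $K$ or $d$ gives no conclusion for this bandit instance.

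## 6 Conclusion and Future Work

With Gaussian arms, a freely selected measurement is worth at most $O(\log K)$ random ones, both statistically and computationally. Greedy play followed by fast regression is therefore a general solution method, once the data have been reflected.

The constants and the running-time exponent that we prove for Algorithm 1 are very large, so it is a reduction rather than a practical method. Algorithm 2 has no such overhead. It remains open to make the factors $e^{O(R^2)}$ polynomial in $R$, and to find an analogue for non-Gaussian regression designs.

## A Preliminaries

**Proposition A.1 (Hypercontractivity; Nelson, 1973).** *Let $X,X'\sim\gamma$ be jointly Gaussian with cross-covariance $\rho I$. For $f\ge0$,*

$$\mathbb Ef(X)f(X')\le\|f\|_{L^{1+|\rho|}(\gamma)}^2.$$

We also use two elementary facts.

- If $\rho$ is a coordinate of a uniform unit vector in $\mathbb R^m$, then $\mathbb Ee^{t\rho}\le e^{t^2/(2m)}$. This follows from $\mathbb E\rho^{2k}\le(2k-1)!!/m^k$.
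- If $Z$ has density $\pi$ and $\omega\ge0$, then

$$\mathbb E\,[\omega(Z)/\pi(Z)]\le\textstyle\int\omega.\tag{1}$$

## B Guarantees for Algorithm 1

### B.1 One call

Fix a test with $p=e^{-L}$ and an integer $m$. For $G=(g_1,\dots,g_m)$, put $F(G)=p^{-1}\mathbb E_q\,c(\sum_iq_ig_i)$. This is a probability density with respect to $\gamma^m$.

**Lemma B.1.** $\chi:=\int F^2d\gamma^m\le\min\{e^L,\,2e^{2L^2/m}\}$.

*Proof.* The first bound follows from $F\le e^L$. For the second, take independent uniform unit vectors $q,q'$ and let $\rho=\langle q,q'\rangle$. Given $q,q'$, the vectors $\sum q_ig_i$ and $\sum q_i'g_i$ have cross-covariance $\rho I$. Since $0\le c\le1$, Proposition A.1 gives

$$\chi\le p^{-2}\,\mathbb E\,p^{2/(1+|\rho|)}\le\mathbb Ee^{2L|\rho|}\le2e^{2L^2/m}.\qquad\square$$

Call an execution *exact* if, given everything before it, its output has the target law.

**Lemma B.2.** *A call whose children are exact is exact.*

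*Proof.* A sample accepted in step 1 has the target law. Suppose the call splits, and condition on $m$. Put $p_0=p$ and $p_k=c_k(x_k)$, so that $\int c_k\,d\gamma=p_{k-1}$. Given the past, $(g^*,\tau_k)$ has joint density

$$\frac{c_k(g)^2(1-c_k(g))^{\tau-1}}{p_{k-1}}$$

with respect to $\gamma$ and counting measure. For fixed $\tau$, this is proportional to

$$c_k'(g)=\binom{\tau+1}2c_k(g)^2(1-c_k(g))^{\tau-1}.$$

Hence $(x_k,\tau_k)$ has the same law as $(g^*,\tau_k)$. In particular, $x_k$ has conditional density $c_k/p_{k-1}$.

The product of these densities is $p_m/p=F$. After step 4, the pair $((x_k)_k,q)$ therefore has density $c(\sum q_kx_k)/p$ with respect to $\gamma^m$ times the uniform law. Under that reference measure $\sum q_kx_k\sim\gamma$. So the output has law $c\gamma/p$. $\square$

### B.2 The recursion contracts

Set $A=400$, $\beta=1/(4A)$ and $\lambda=\beta/8$. Give a call *weight* $w=0$ if it does not split, and otherwise

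$$w=A+\ell+\min\{L^2/\ell,\,AL\}.$$

For a splitting call, the definitions and Lemma B.1 give

$$L\le w,\qquad W\le e^w,\qquad m\le Aw,\qquad\log\chi\le2w/A.\tag{2}$$

The variable $W$ is geometric with mean $e^L$. Hence $\mathbb Ee^{\beta\ell}\le e^{\beta(L+2)}$ and $\mathbb P(\ell<L/2)\le e^{-L/2}$. Also $w\le A+\ell+2L+AL\,\mathbf 1\{\ell<L/2\}$. Therefore, given the test,

$$\mathbb Ee^{\beta w}\le1+(1-p)^{M_0}e^{1/4+2\beta L}\big(e^{\beta(L+2)}+1\big)\le1+3(1-p)^{M_0}e^{3\beta L}.\tag{3}$$

**Lemma B.3.** *There is an absolute constant $M_0$ with the following property. If the children of a call are exact and have weights $w_k$, then, conditionally on everything up to the end of its step 2,*

$$\mathbb E\exp\Big(2\lambda\sum_kw_k\Big)\le e^{\lambda w}.$$

*Proof.* We may assume that the call splits. Let $e^{-L_k}=\int c_k'\,d\gamma$.

*Step 1: a bound on $L_k$.* Let $\pi$ be the law of $\tau_k$ given everything before iteration $k$. The proof of Lemma B.2 shows that

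$$e^{-L_k}=\binom{\tau_k+1}2\,p_{k-1}\,\pi(\tau_k).$$

The function $\omega(\tau)=\min\{p_{k-1},1/(p_{k-1}\tau^2)\}$ has sum at most 3 over $\tau\ge1$. Define

$$U_k=\frac{\omega(\tau_k)}{\pi(\tau_k)},\qquad V_k=\frac1{p_k\tau_k},\qquad\Lambda_k=\frac{p_k}{p_{k-1}}.$$

Since $V_k\Lambda_k=1/(p_{k-1}\tau_k)$,

$$e^{L_k}\le2U_k\max\{1,(V_k\Lambda_k)^2\}\le2\max\{1,U_k,V_k,\Lambda_k\}^5.$$

For a threshold $s_0\ge16$, write $[x]=\mathbf 1\{x>s_0\}\log x$. Put $L_0=6\log s_0$ and $\bar L_k=L_k\mathbf 1\{L_k>L_0\}$. If $L_k>L_0$, the last maximum exceeds $s_0$. Thus

$$\bar L_k\le6\big([U_k]+[V_k]+[\Lambda_k]\big).\tag{4}$$

*Step 2: choice of constants.* Given the past, (1) yields $\mathbb P(U_k>x)\le3/x$. Given also $x_k$, the variable $\tau_k$ is geometric with parameter $p_k$, so $\mathbb P(V_k>x)\le1/x$.

Let $\epsilon=\beta/(16A)$. Choose $s_0$ so large that $e^{\beta L_0}\ge4$ and that $e^{[U_k]/8}$ and $e^{[V_k]/8}$ have conditional means at most $e^\epsilon$. Then choose $M_0$ so that $3(1-e^{-L_0})^{M_0}e^{3\beta L_0}\le\epsilon$.

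Apply (3) to child $k$, separately for $L_k\le L_0$ and $L_k>L_0$. It shows that $e^{\beta(w_k-4\bar L_k)}$ has conditional mean at most $e^\epsilon$. Since $24\beta\le1/8$, iterated conditioning bounds each of

$$\mathbb Ee^{\beta\sum_k(w_k-4\bar L_k)},\qquad\mathbb Ee^{24\beta\sum_k[U_k]},\qquad\mathbb Ee^{24\beta\sum_k[V_k]}\tag{5}$$

by $e^{\epsilon m}$.

*Step 3: the likelihood ratios.* The variable $\psi_k=(1+\Lambda_k^{-1})/2$ has conditional mean at most 1, because $\Lambda_k$ is the density of $x_k$ evaluated at $x_k$. Moreover,

$$\Lambda_k^{1/2}\psi_k=\tfrac12\big(\Lambda_k^{1/2}+\Lambda_k^{-1/2}\big)\ge e^{[\Lambda_k]/4}.$$

We have $\prod_k\Lambda_k=F(x_1,\dots,x_m)$, whose expectation is $\chi$. By Cauchy–Schwarz and Jensen,

$$\mathbb Ee^{\sum_k[\Lambda_k]/8}\le\mathbb E\Big[F^{1/4}\prod_k\psi_k^{1/2}\Big]\le\chi^{1/4}.$$

A second use of Jensen gives

$$\mathbb Ee^{24\beta\sum_k[\Lambda_k]}\le\chi^{48\beta}.\tag{6}$$

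*Step 4: combination.* Use (4), and apply Hölder's inequality to the four factors in (5) and (6). With (2),

$$\log\mathbb Ee^{(\beta/4)\sum_kw_k}\le\epsilon m+12\beta\log\chi\le\beta w\Big(\frac1{16}+\frac{24}{400}\Big)\le\frac{\beta w}8.\qquad\square$$

### B.3 Proof of Theorem 5.1

**Part (b): samples.** First truncate the recursion at depth $J$, answering any splitting call there with a direct, unlabelled draw from its target. All calls are then exact by Lemma B.2.

Let $S_j$ be the total weight at depth $j$. Calls at a fixed depth run one after another. By Lemma B.3, their factors $\exp(2\lambda\sum_kw_k-\lambda w)$ multiply to a nonnegative supermartingale. Thus $\mathbb Ee^{2\lambda S_{j+1}-\lambda S_j}\le1$. Cauchy–Schwarz gives $\mathbb Ee^{\lambda S_{j+1}}\le(\mathbb Ee^{\lambda S_j})^{1/2}$, and hence

$$\lambda\,\mathbb ES_j\le\log\mathbb Ee^{\lambda S_j}\le2^{-j}B,\qquad B:=\log\mathbb Ee^{\lambda S_0}.\tag{7}$$

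By (3), $B\le C(1+L)$. Nonzero weights exceed 1, so $\mathbb P(S_J>0)\le2^{-J}B/\lambda$.

The truncated and actual algorithms agree when $S_J=0$. Letting $J\to\infty$ shows that the actual algorithm terminates almost surely and is exact. Therefore (7) holds for it too. There are at most $1+A\sum_jS_j$ calls, each reading at most $M_0$ samples. This proves $\mathbb EM\le C(1+L)$. Different children use disjoint samples, so the final coefficient vector has norm one.

**Part (b): time.** For each call, a *unit* is one run of its own test or one vector operation. We have $\mathbb E[1/p_k]\le e^L$ for every $k$, because $(x_1,\dots,x_k)$ has density $p_k/p$. So every waiting time in steps 3–4 has mean at most $e^L$. By (2), the work outside the children has conditional mean at most $Ce^{2w}$ units.

One unit of child $k$ costs at most $Cm\tau_k$ units of its parent. Put $\alpha=\lambda/4$. Cauchy–Schwarz, Lemma B.3 and (2) give

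$$\mathbb E\sum_k(Cm\tau_k)^\alpha e^{\lambda w_k}\le Cm^2e^{\alpha L}e^{\lambda w/2}\le Ce^{\lambda w}.$$

Let $\mathcal T_J$ be the work of all calls down to depth $J$, in root units. Iterating the last inequality, and using subadditivity of $x^\alpha$ and (3), gives $\mathbb E\mathcal T_J^\alpha\le C^{J+1}e^{3\beta L}$. Take $J=\lceil\log_2(C(1+L)/\delta)\rceil$. Deeper calls occur with probability at most $\delta/2$, and Markov's inequality finishes the proof.

**Part (a).** Let $f=d\nu/d\gamma$. Draw $x^*\sim\nu$, and then $z$ uniformly from $(0,f(x^*))$. Given $z$, the law of $x^*$ is the target of the test $\mathbf 1\{f>z\}$. Running Algorithm 1 on this test therefore produces the law $\nu$.

The density of $z$ is $p_z=\gamma(f>z)$. Apply (1) with $\omega(z)=(1+z)^{-2}$, followed by Jensen's inequality:

$$\mathbb E\log(1/p_z)\le2\,\mathbb E\log(1+z)\le2\,\mathbb E_\nu[\log f+1/f]\le2\,\mathrm{KL}(\nu\|\gamma)+2.$$

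Part (b) now gives the claim.

**Part (c).** Let $u$ be a unit vector parallel to $\mu$. By Cauchy–Schwarz and Wald's identity,

$$1+\|\mu\|^2=\mathbb E\Big\langle\sum_iq_ig_i,u\Big\rangle^2\le\mathbb E\sum_{i\le M}\langle g_i,u\rangle^2=\mathbb EM.$$

Finally, $\mathrm{KL}(\nu\|\gamma)=\|\mu\|^2/2$. $\square$

## C Simulation Proofs

### C.1 Proof of Theorem 5.2

Consider one step, with the past and the current means fixed. Let $f_a(x)=\exp(\langle\mu_a,x\rangle-\|\mu_a\|^2/2)$ be the density of arm $a$ with respect to $\gamma$.

Run a copy of the policy on artificial arms, and suppose it selects arm $a$ with feature $x^*$. Draw $z$ uniformly from $(0,f_a(x^*))$. With respect to counting measure, Lebesgue measure and $\gamma$, the triple $(a,z,x^*)$ has density

$$c_{a,z}(x)=\mathbf 1\{f_a(x)>z\}\;\mathbb P(\text{the policy selects }a\mid\phi_a=x).$$

This is a test. It checks the inequality, draws the other arms, and runs the policy from its saved state.

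Call Synth$(c_{a,z})$ on the current task's stream to obtain $(x,y)$. Rerun the test on $x$ until it accepts, and keep the other arms and the policy's state from the accepting run. The arms, choice and state now have their true joint law. The noise in $y$ is an independent $N(0,\sigma^2)$ variable, because the unit coefficient vector was chosen without inspecting the labels it combines. Induction over steps proves exactness.

We next bound the cost. The pair $(a,z)$ has density $p=\int c_{a,z}\,d\gamma$. By (1), we can write $1/p=UK(1+z)^2$ with $\mathbb EU\le1$. Also $\mathbb Ez\le\sum_a\mathbb Ef_a(\phi_a)\le Ke^{R^2}$. By Cauchy–Schwarz,

$$\mathbb E\,p^{-1/4}\le K^{1/4}\big(1+Ke^{R^2}\big)^{1/2}\le e^{CH}.\tag{8}$$

Fix a task, and let $S_j$ now sum the weights over the recursion trees of its $n$ steps. Inequality (7) still applies. By (3), (8) and iterated conditioning, $B\le CnH$.

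Put $\delta'=\delta/(2T)$ and $J=\lceil\log_2(CnH/\delta')\rceil$. By (7) and Markov's inequality, with probability at least $1-\delta'$,

$$S_J=0\qquad\text{and}\qquad\lambda S_j\le2^{-j}B+\log(2J/\delta')\quad\text{for all }j<J.$$

On this event the number of samples read is at most

$$M_0\Big(n+A\sum_jS_j\Big)\le C(nH+J^2)\le C\big(nH+\log^2(2T/\delta)\big).$$

Take a union bound over tasks.

For time, the final reruns at each step have conditional mean at most $1/p$. Combine this with (8), Theorem 5.1(b), Markov's inequality and a union bound over the $nT$ steps. $\square$

### C.2 Proof of Theorem 5.3

Let $u$ be the greedy direction and $P=I-uu^\top$. Selection does not depend on the Gaussian perturbations orthogonal to $u$.

**Part (a).** Condition on earlier epochs. Then $X=\xi u^\top+X^\perp$, where the rows of $X^\perp$ are i.i.d. $N(0,P)$ and independent of $\xi$. The $\xi_i$ are i.i.d. maxima of $K$ standard normals. For $x\ge0$,

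$$\mathbb P(|\xi_i|\le x)=\Phi(x)^K-\Phi(-x)^K\le\Phi(x)-\Phi(-x),$$

because $a^K-a'^K\le(a-a')(a+a')^{K-1}$ for $a\ge a'\ge0$.

Step 2 is thus a quantile transform. It makes $\zeta_1,\dots,\zeta_{b-1}$ i.i.d. standard normal with $|\zeta_i|\le|\xi_i|$, so $\zeta_b$ exists. Now

$$OX=\zeta u^\top+OX^\perp,\qquad Oy=OX\theta_t+O\eta.$$

The orthogonal matrix $O$ depends only on $\xi$ and the signs. Given these, $(OX^\perp,O\eta)$ has the law of $(X^\perp,\eta)$. Hence the first $b-1$ rows are i.i.d. regression samples, independent of the past and across tasks. Applying a Householder reflection takes $O(bd)$ time.

**Part (b).** The selected features are $x_i=\xi_iu+v_i+h_i$. Here $v_i\perp u$ is known, $\|v_i\|\le R$, and the $h_i\sim N(0,P)$ are independent of all scores and means.

We first produce samples from $N(0,P)$. Given the scores and means, the unit combination $(\xi_2x_1-\xi_1x_2)/(\xi_1^2+\xi_2^2)^{1/2}$ has law $N(v,P)$, with $v$ known and $\|v\|^2\le2R^2$. After a random sign change, its density with respect to $N(0,P)$ is $e^{-\|v\|^2/2}\cosh\langle v,x\rangle$. Accept it with probability $1/\cosh\langle v,x\rangle$. This succeeds with probability at least $e^{-R^2}$, and the result has law $N(0,P)$.

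Next draw $\zeta\sim N(0,1)$. Collect $M'\ge1$ fresh rounds, stopping when $\sum\xi_i^2\ge2\zeta^2$. Each score exceeds 1 with probability at least $\Phi(-R-1)$, so $\mathbb EM'\le Ce^{CR^2}$. The coefficients $q_i=\zeta\xi_i/\sum_j\xi_j^2$ satisfy $\|q\|^2\le1/2$. Given $\zeta$, the scores and the means,

$$\sum_iq_ix_i\sim N(\zeta u+v',\|q\|^2P),\qquad v'=\sum_iq_iv_i,\qquad\|v'\|^2\le R^2M'.$$

Apply Theorem 5.1(a) in $u^\perp$, on fresh samples from the first construction, to obtain $h\sim N(-v'/\sqrt{1-\|q\|^2},P)$. This uses an expected $C(1+R^2M')$ such samples. Then $\sum_iq_ix_i+\sqrt{1-\|q\|^2}\,h$ has law $\gamma$. Its coefficient vector has norm one and does not depend on the labels, so its label has the correct noise. $\square$

## D Regret Analysis Proofs

### D.1 Proof of Theorem 5.4

**Part (a).** Greedy play along a unit vector $u$ has expected regret $e_K(\|\theta_t\|-\langle u,\theta_t\rangle)$. The first epoch therefore costs at most $2b\Delta$.

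By Theorem 5.3(a), the estimator receives genuine regression samples. Each index $j$ is eligible in one epoch, is chosen with probability $1/(b-1)$, and is then used for at most $b$ rounds. Summing gives the bound.

**Part (b).** At any step, let $\bar x$ be the conditional mean of the feature that the policy is about to select. Then $\|\bar x\|\le e_K$, and the conditional regret is $e_K\|\theta_t\|-\langle\bar x,\theta_t\rangle$.

Average $CKd(NT)^2$ selections on artificial arms, and project onto the ball of radius $e_K$. A selected feature has second moment at most $Kd$, so the result $\widetilde x$ satisfies $\mathbb E\|\widetilde x-\bar x\|\le e_K/(NT)$. Choose a unit vector parallel to $\widetilde x$, with its sign randomized so that its mean is $\widetilde x/e_K$. Its expected loss is within $e_K\|\theta_t\|/(NT)$ of the regret at that step.

Let $j_0=\lceil C\log^2(2NT)\rceil$. Given $j$ samples per task, simulate $n=\lfloor(j-j_0)/Y\rfloor$ rounds by Theorem 5.2 with $\delta=1/(NT)$. Output the unit vectors constructed at round $n$. If $n<1$, or if the sample or time budget is exceeded, output arbitrary unit vectors.

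Each $n\ge1$ arises from at most $Y$ indices $j$. At most $j_0+Y$ indices have $n<1$, and each costs at most $2\Delta$. Failures and averaging errors cost at most $3\Delta$ in total. This proves the bound.

**Part (c).** Take $d=T=\sigma=1$, $\theta=\pm\varepsilon$ and $N=\lceil\varepsilon^{-2}\rceil$, with $\varepsilon$ small. At round $n$, play greedily along the sign $u_n$ of $\sum_{i<n}u_iy_i$.

The summands are i.i.d. with mean $\theta e_K$. By Gaussian concentration, they are sub-Gaussian with variance proxy at most 2. Hence

$$\mathcal R_N\le2\varepsilon e_K\sum_{n\ge0}e^{-n\varepsilon^2e_K^2/4}\le\frac C{\varepsilon e_K}.$$

With $j\le1/(4\varepsilon^2)$ regression samples, the two signs have divergence $2j\varepsilon^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The loss, averaged over the sign, is then at least $\varepsilon e_K/2$. So $\mathcal L_N\ge e_K/(C\varepsilon)$ for one of the signs.

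The ratio is of order $e_K^2\asymp\log K$, and the additive term in (b) vanishes as $\varepsilon\to0$. $\square$

### D.2 Proof of Theorem 5.5

Under the alternative, write $Y_t=\sqrt\vartheta\,w_tv+Z_t$. Use Gaussian cloning (Brennan et al., 2018): draw $Z_t'\sim\gamma$ and form $Y_t^\pm=(Y_t\pm Z_t')/\sqrt2$. Given $\Theta$, these vectors are independent with law $N(\sqrt n\,\theta_t,I)$. The null corresponds to $\Theta=0$.

For each task, draw $y\sim N(0,I_n)$ and a standard Gaussian $n\times d$ matrix $G'$. Set

$$G=\frac y{\|y\|}(Y_t^+)^\top+\Big(I-\frac{yy^\top}{\|y\|^2}\Big)G'.$$

Given $y$ and $\Theta$, the rows of $G$ are independent with laws $N(\sqrt n\,y_i\theta_t/\|y\|,I)$.

Write $\kappa=\|\theta_t\|$. Genuine regression data have $y\sim N(0,(1+\kappa^2)I_n)$, and conditionally independent rows with laws

$$N\Big(\frac{y_i\theta_t}{1+\kappa^2},\;I-\frac{\theta_t\theta_t^\top}{1+\kappa^2}\Big).$$

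For $\kappa\le1$, the Gaussian divergence formula bounds the divergence from the genuine law to the constructed one by

$$Cn\kappa^4+\frac{\kappa^2}2\,\mathbb E\Big(\frac{\|y\|}{1+\kappa^2}-\sqrt n\Big)^2\le C(\kappa^2+n\kappa^4).$$

The expected sum of these bounds over tasks is $O(T\vartheta^2/n)=o(1)$. Also $\mathbb P(\max_t\|\theta_t\|>1)\le T\vartheta/n=o(1)$. By Pinsker's inequality, the constructed data are within total variation $o(1)$ of regression data, jointly with $\Theta$.

Simulate the policy on these data. Extract unit vectors $\widehat u_t$ at a uniformly random round, as in Section D.1, and put $D=\sum_t\langle\widehat u_t,\theta_t\rangle$.

Under the alternative, $\mathbb ED$ is at least a constant fraction of $\mathbb E\sum_t\|\theta_t\|=T\sqrt{\vartheta/(\pi n)}$. Moreover $|D|\le\sum_t\|\theta_t\|$, and this sum divided by its mean tends to 1 in $L^2$. So $D=\Omega(T\sqrt{\vartheta/n})$ with probability bounded away from zero.

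Given $\Theta$ and the $\widehat u_t$,

$$T^{-1/2}\sum_t\langle\widehat u_t,Y_t^-\rangle\sim N\big(\sqrt{n/T}\,D,\;1\big).$$

This statistic is standard normal under the null. Under the alternative, its conditional mean is $\Omega(\sqrt T)$ with probability bounded away from zero. Rejecting when it exceeds $T^{1/4}$ gives the required test. $\square$
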